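\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{From Linear Spirals to Floquet Multipliers\\ in Self-Attention Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the value matrix of a self-attention system on the circle has nonreal
eigenvalues, the synchronized states form a periodic orbit. Mireles James
recently determined its period, monodromy matrix, and stability for three
particles. We give a simpler proof of the full result, valid for any number of
particles. Write a solution of the linear equation $\dot z=Az$, where $A$ is the
value matrix, in polar coordinates. Its angle is the synchronized motion, and
the reciprocal of its radius solves the transverse variational equation. One
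Taylor expansion proves both facts, and no integral needs to be evaluated. The
same idea gives all Floquet multipliers on spheres of any dimension.
\end{abstract}

\section{Introduction}

The transformer of Vaswani et al.~\cite{Vaswani} processes a text by repeatedly
updating each token with a weighted average over the tokens. If tokens are
regarded as particles and depth as time, the network becomes a system of
differential equations. This viewpoint goes back to Lu et al.~\cite{Lu} and
Sander et al.~\cite{Sander}. We use the formulation of Geshkovski, Letrouit,
Polyanskiy, and Rigollet~\cite{GLPR}.

To fix notation, let $N,d\geq2$, let $A,B\in\mathbb R^{d\times d}$, and let
$\beta\geq0$. Particles $x_1,\dots,x_N$ on the unit sphere of $\mathbb R^d$ move
according to
\begin{equation}\label{eq:sphere}
\dot x_i=(I-x_ix_i^\top)A\sum_{j=1}^N\alpha_{ij}x_j,
\qquad
\alpha_{ij}=\frac{\exp(\beta x_i^\top Bx_j)}{\sum_{k=1}^N\exp(\beta x_i^\top Bx_k)}.
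\end{equation}
Here $A$ is the value matrix, $B$ combines the query and key matrices, and
$\beta$ is the inverse temperature. The model on an ellipsoid considered in
\cite{MJ} takes this form after a linear change of variables.

For $A=B=B^\top$ and $\beta>0$ the system is a gradient flow \cite{GLPR}, and so
has no nonconstant periodic solutions. Mireles James~\cite{MJ} recalls this
theorem as background and asks what happens without the symmetry. The main
result proved there, \cite[Proposition~4]{MJ}, treats $N=3$ and $d=2$. It says
that if $A$ has nonreal eigenvalues $a\pm i\kappa$, with $\kappa>0$, then the
synchronized states form an orbit of period $T=2\pi/\kappa$ with Floquet
multipliers $1,e^{-aT},e^{-aT}$. It also gives the monodromy matrix and the
derivative of the return map.

Our goal is a simpler proof of that result. In \cite{MJ} the period is found by
writing the synchronized solution as $e^{tA}x_0/r(t)$, where
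$r(t)=|e^{tA}x_0|$. The multipliers then require a separate calculation. We
observe that the denominator already contains the answer:
\begin{quote}
\emph{To first order, the displacement of each particle from the center of the
cluster is proportional to $1/r(t)$.}
\end{quote}
The cluster behaves like an object of fixed width which travels along the
spiral $e^{tA}x_0$ and is viewed from the origin. One turn multiplies its
distance by $e^{aT}$, and hence its apparent size by $e^{-aT}$.

Section~\ref{sec:torus} contains the complete proof. In
Section~\ref{sec:higher}, which is not needed for that proof, we carry the
argument over to every dimension.

The closest earlier work besides \cite{MJ} is that of de
Aguiar~\cite[Section~IV]{deAguiar} on the Kuramoto model with matrix coupling,
which for zero natural frequencies is the case $\beta=0$ of \eqref{eq:sphere}.
He finds the rotating solution by solving a Riccati equation. He then derives
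its stability criterion by expanding perturbations in eigenvectors and removing
periodic coefficients of mean zero. Altafini~\cite{Altafini} linearizes the
attention system at its synchronized equilibria when $A$ is symmetric, and the
motion of a single token for general $A$ is described in
\cite[Section~3]{KPR}. Lifting a synchronization problem from the sphere to
Euclidean space is a known device \cite{Thunberg}, as is separating
perturbations along and across the synchronized states \cite{PC}.
Remark~\ref{rem:compare} identifies the steps we share with \cite{MJ} and those
we remove.

\section{The particle model on the torus}\label{sec:torus}

Let $d=2$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Put
\[
u(\varphi)=(\cos\varphi,\sin\varphi)^\top,\qquad
v(\varphi)=(-\sin\varphi,\cos\varphi)^\top,
\]
so that $u'=v$ and $v'=-u$. With $x_i=u(\theta_i)$, Equation~\eqref{eq:sphere}
becomes the system
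\begin{equation}\label{eq:torus}
\dot\theta_i=F_i(\theta):=v(\theta_i)^\top A\sum_{j=1}^N\alpha_{ij}(\theta)\,u(\theta_j)
\end{equation}
on $\mathbb T^N$. Write $\mathbf 1=(1,\dots,1)^\top$ and
$\mathcal D=\{\varphi\mathbf 1:\varphi\in\mathbb T\}$. All we need to know about
the weights is that they are smooth, satisfy $\sum_j\alpha_{ij}=1$, and equal
$1/N$ on $\mathcal D$.

We use the following textbook facts \cite[Chapter~12]{Teschl}. Let $\Psi^t$ be
the flow of a smooth vector field $F$, and let $p$ lie on a nonconstant orbit of
least period $T$. The monodromy matrix $M=D\Psi^T(p)$ is the time-$T$ map of the
variational equation $\dot\xi=DF(\Psi^t(p))\xi$, and it fixes the velocity
$F(p)\neq0$. Its eigenvalues are the Floquet multipliers. A transverse section
through $p$ carries a local return map $P(\theta)=\Psi^{\tau(\theta)}(\theta)$,
with $\tau$ smooth and $\tau(p)=T$. The orbit is called hyperbolic if no
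eigenvalue of $DP(p)$ lies on the unit circle. It is orbitally attracting if all
of them lie inside the circle, and repelling if all lie outside.

The case $N=3$ of the next statement is \cite[Proposition~4]{MJ}.

\begin{theorem}[The synchronized orbit and its multipliers]\label{thm:main}
Let $A,B\in\mathbb R^{2\times2}$ and $\beta\geq0$. Assume that $A$ has
eigenvalues $a\pm i\kappa$ with $\kappa>0$, so that
$a=\frac12\operatorname{tr}A$ and $\kappa^2=\det A-a^2$. Set
\[
T=2\pi/\kappa,\qquad \sigma=e^{-aT}.
\]
Then the following hold for \eqref{eq:torus}, whatever the values of $B$ and
$\beta$.
\begin{enumerate}
\item[(i)] The diagonal $\mathcal D$ is a periodic orbit of least period $T$.
\item[(ii)] At every point $p=\varphi_0\mathbf 1$ of $\mathcal D$, the monodromy
matrix is
\[
M=\tfrac1N\mathbf 1\mathbf 1^\top+\sigma\bigl(I_N-\tfrac1N\mathbf 1\mathbf 1^\top\bigr).
\]
Thus the Floquet multipliers are $1,\sigma,\dots,\sigma$.
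\item[(iii)] The return map of $\Sigma=\{\theta_1=\varphi_0\}$ fixes $p$, and its
derivative there is $\sigma I_{N-1}$ in any local coordinates.
\item[(iv)] The orbit is hyperbolic exactly when $\operatorname{tr}A\neq0$. It
is orbitally attracting for $\operatorname{tr}A>0$ and orbitally repelling for
$\operatorname{tr}A<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $e^{tA}u(\varphi_0)=r(t)\,u(\varphi(t))$ in polar coordinates, with
$r(0)=1$ and $\varphi(0)=\varphi_0$. Abbreviate $u=u(\varphi(t))$ and
$v=v(\varphi(t))$. Differentiating in $t$ and dividing by $r$ gives
\begin{equation}\label{eq:polar}
Au=\frac{\dot r}{r}\,u+\dot\varphi\,v .
\end{equation}
Consider a state $\theta=\varphi\mathbf 1+\xi$ with $\sum_j\xi_j=0$. Since
$\sum_j\alpha_{ij}=1$ and $\alpha_{ij}=1/N+O(|\xi|)$,
\[
\sum_j\alpha_{ij}u(\theta_j)
=u+\Bigl(\sum_j\alpha_{ij}\xi_j\Bigr)v+O(|\xi|^2)=u+O(|\xi|^2).
\]
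Hence $F_i(\theta)=(v-\xi_iu)^\top Au+O(|\xi|^2)$, which by \eqref{eq:polar}
says that
\begin{equation}\label{eq:key}
F(\varphi\mathbf 1+\xi)=\dot\varphi\,\mathbf 1-\frac{\dot r}{r}\,\xi+O(|\xi|^2)
\qquad\text{for }\xi\perp\mathbf 1 .
\end{equation}
The constant term shows that $\varphi(t)\mathbf 1$ solves \eqref{eq:torus}. The
linear term shows that $\xi_0/r(t)$ solves the variational equation along it,
for every $\xi_0\perp\mathbf 1$.

A real linear isomorphism $\mathbb R^2\to\mathbb C$ turns $e^{tA}$ into
multiplication by $e^{(a+i\kappa)t}$, and it takes rays from the origin to rays.
So $e^{tA}u(\varphi_0)$ meets each ray exactly once for $0\leq t<T$, and
$e^{TA}=e^{aT}I$. This proves (i) and gives $r(T)=1/\sigma$. Therefore
$M\xi_0=\sigma\xi_0$ for $\xi_0\perp\mathbf 1$. Also $M\mathbf 1=\mathbf 1$,
because the velocity $F(p)$ is a nonzero multiple of $\mathbf 1$. This proves
(ii).

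The section $\Sigma$ is transverse to $\mathbf 1$ and meets $\mathcal D$ only at
$p$, so $P(p)=p$. For $\eta$ tangent to $\Sigma$, the chain rule and (ii) give
\[
DP(p)\eta=M\eta+(D\tau(p)\eta)F(p)=\sigma\eta+b\mathbf 1
\]
for some $b\in\mathbb R$. Both $\eta$ and $DP(p)\eta$ have first coordinate
zero, so $b=0$. This proves (iii), and (iv) follows because $\sigma>0$ and
$1-\sigma$ has the sign of $\operatorname{tr}A$.
\end{proof}

\begin{remark}[Comparison with the original proof]\label{rem:compare}
Three ingredients above also appear in \cite{MJ}: the normalized exponential
formula for the orbit, the fact that variations of the weights cancel to first
order, and the splitting $\mathbb R\mathbf 1\oplus\mathbf 1^\perp$. To reach the
monodromy matrix, that proof goes on to
\begin{enumerate}
\item compute the full Jacobian, which involves $v^\top Av$;
\item diagonalize it, using a formula for the derivative of $g=v^\top Au$;
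\item express the fundamental matrix through $\int g'\,dt$ and
$\int u^\top Au\,dt$;
\item evaluate the first integral over a period by means of $\log|g|$;
\item evaluate the second from the first and the planar identity
$u^\top Au+v^\top Av=\operatorname{tr}A$.
\end{enumerate}
Here these steps are replaced by the radial component of \eqref{eq:polar}, the
same identity whose angular component gives the orbit. The vector $Av$ never
occurs, and the period and the multiplier are both read off from the spiral.
\end{remark}

\section{Higher-dimensional spheres}\label{sec:higher}

Since the trace identity is no longer needed, the argument is not tied to the
plane. For $\beta=0$ and real $\lambda_3,\dots,\lambda_d$, the stability
criterion below is due to de Aguiar~\cite{deAguiar}.

\begin{proposition}[Synchronized great circles]\label{prop:higher}
Let $A\in\mathbb R^{d\times d}$ have an invariant plane $E$ on which its
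eigenvalues are $a\pm i\kappa$, with $\kappa>0$. Let
$\lambda_3,\dots,\lambda_d$ be its other eigenvalues, listed with multiplicity,
and define $T$ and $\sigma$ as before. For all $B$ and $\beta$, the set
$\{(x,\dots,x):x\in E,\ |x|=1\}$ is a periodic orbit of \eqref{eq:sphere} of
least period $T$. Its Floquet multipliers are
\[
1,\qquad e^{(\lambda_k-a)T}\quad(3\leq k\leq d),\qquad
\sigma\quad\text{repeated $(N-1)(d-1)$ times}.
\]
In particular, it is orbitally attracting if $a>0$ and
$a>\operatorname{Re}\lambda_k$ for all $k\geq3$.
\end{proposition}

\begin{proof}
For any unit vector $x_0$, write $e^{tA}x_0=r(t)x(t)$ with $r>0$ and $|x|=1$.
Then
\[
Ax=\frac{\dot r}{r}\,x+\dot x,\qquad \dot x\perp x.
\]
Take points $x_j=x+s\xi_j+O(s^2)$ on the sphere, where $\xi_j\perp x$ and
$\sum_j\xi_j=0$. As before, $\sum_j\alpha_{ij}x_j=x+O(s^2)$. The right-hand side
of \eqref{eq:sphere} is therefore
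\[
(I-x_ix_i^\top)Ax+O(s^2)
=\dot x-s\Bigl(\frac{\dot r}{r}\,\xi_i+(\xi_i^\top\dot x)\,x\Bigr)+O(s^2).
\]
Thus $(x(t),\dots,x(t))$ is a solution. Moreover, tangent vectors
$\xi_i=\eta_i/r$ with sum zero solve the variational equation exactly when each
$\eta_i$ solves
\begin{equation}\label{eq:transport}
\dot\eta=-(\eta^\top\dot x)\,x .
\end{equation}
This equation is linear and is the same for every $i$, so it preserves the
condition that the sum is zero.

Now let $x_0\in E$. In an orthonormal basis of $E$ we have
$x(t)=u(\varphi(t))$. As in Section~\ref{sec:torus}, this curve traverses the
unit circle of $E$ with least period $T$, and $r(T)=1/\sigma$.
Equation~\eqref{eq:transport} is solved by $v(\varphi(t))$ and by every constant
vector orthogonal to $E$. These solutions are $T$-periodic and span
$x(t)^\perp$. Hence the monodromy is multiplication by $\sigma$ on the
perturbations with sum zero, a space of dimension $(N-1)(d-1)$.

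The perturbations $(\xi,\dots,\xi)$ form a complement, tangent to the sphere of
synchronized states. On that sphere the time-$T$ map is
$y\mapsto e^{TA}y/|e^{TA}y|$. Its derivative at $x_0$ is
$\sigma(I-x_0x_0^\top)e^{TA}$, restricted to $x_0^\perp$. Since $\sigma e^{TA}$
fixes $x_0$, this represents the map induced by $\sigma e^{TA}$ on
$\mathbb R^d/\mathbb Rx_0$. The eigenvalues of $\sigma e^{TA}$ are $1$, $1$, and
the numbers $e^{(\lambda_k-a)T}$. Passing to the quotient removes one copy
of~$1$.
\end{proof}

\section{Conclusions}

To first order, the dynamics of self-attention near synchrony is determined by
the linear equation $\dot z=Az$. The direction of $z$ gives the position of the
cluster, and $1/|z|$ gives its relative width. The query and key matrices first
enter at second order, which is why the multipliers do not depend on them. Our
argument is local. It does not address the invariant tori and chaotic motions
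for which \cite{MJ} gives numerical evidence.

\end{document}
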